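# The price of not knowing the exponential family in generalized additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly-nonparametric generalized additive model leaves both the mean curves and the exponential family of the response unspecified. We determine what the second freedom costs when the conditional distribution functions are estimated at the design points, in mean squared Kolmogorov distance. Suppose that the model is correct and that means and canonical parameters are restricted to a range polynomial in the sample size $n$. The global maximum likelihood estimator then has risk at most $(K+R)/n$, up to logarithmic factors. Here $K$ is the dimension of the predictor and $R\in[1,n]$ measures the number of distinguishable conditional distributions. No further condition is placed on the family or the design, and the link need only be monotone. A lower bound for linear splines shows that this rate cannot be improved in general, whereas the rate is $K/n$ when the family is known. With a small floor on each likelihood factor, we obtain an oracle inequality for arbitrary independent responses.

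## 1. Introduction

A generalized additive model (GAM; Hastie and Tibshirani, 1990) estimates the mean curves from the data but asks the user to name the response family. Huang and Zhang (2016) removed this requirement. Using the exponential tilt representation of Rathouz and Gao (2009), they maximized a penalized likelihood over the curves and over all natural exponential families at once. Their simulations suggest that little is lost by doing so, and that the family needs no smoothing parameter of its own.

Their theory, like that of Huang (2014), concerns a local maximizer, a fixed number of coefficients, a bounded response and a variance bounded away from zero. The orthogonality of mean and family (Huang and Rathouz, 2017) is likewise a local statement about one fixed family. These results leave open whether searching through every exponential family can overfit, and how much accuracy any method must give up for not knowing the family.

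Later work does not settle these questions. For a known family, Baraud and Chen (2020) and Chen (2022) give risk bounds whose constants depend on neither the family nor the design. For an unknown family, Ning et al. (2017) and Lee et al. (2025) take the canonical parameter to be linear in the covariates. This avoids the main difficulty of a GAM on the mean scale, where the map from predictor to canonical parameter is itself unknown. The closest result is that of Lang et al. (2026), who give finite-sample bounds for conditional distributions in a general tilt model. They assume a uniformly bounded tilt exponent and a sieve of controlled entropy for it. Boundedness excludes normal, Poisson and gamma regression, and it prevents the conditional distributions from becoming well separated.

This paper answers both questions for estimation of the conditional distribution functions at the design points, with means and canonical parameters in a polynomially large range. Up to logarithms, an unknown family adds $R$ to the dimension of the model, where $R$ is the integral of the upper envelope of the true conditional densities. For normal responses, $R$ is at most one plus the range of the means divided by the standard deviation. Maximum likelihood achieves this without knowing $R$ and without a penalty on the family. In the worst case no estimator does better.

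We also show that the customary restriction of the reference distribution to the observed responses can destroy this rate, even in normal linear regression. Section 4 gives rates for smooth additive curves, and shows that in small normal noise the method learns any positive Lipschitz variance function.

## 2. Model and method

### 2.1. The mean model

We condition on the covariates. The responses $Y_1,\dots,Y_n$, $n\ge3$, are independent and real-valued, with unknown laws $Q_1,\dots,Q_n$. A GAM proposes means $\mu_i=\mu(\eta_i)$, where $\mu(\cdot)$ is a monotone inverse link defined on an interval and $\eta_i=\sum_j f_j(X_{ij})$. Once the $f_j$ are expanded in splines, $\eta$ ranges over a linear subspace of $\mathbb R^n$.

To allow selection of knots or covariates, we take a countable collection of subspaces $\mathcal V_m$ and numbers $K_m$ with
$$
K_m\ge\max(1,\dim\mathcal V_m),\qquad \sum_m n^{-K_m}\le1 .
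$$
A single space of dimension $K\ge1$ is covered by $K_m=K$.

### 2.2. Maximum likelihood over all families

Fix $A\ge n$ and put $L=\log A$. A *fit* $G$ consists of an index $m$, a vector $\eta\in\mathcal V_m$, a probability measure $F$ on $\mathbb R$, and laws
$$
G_i(dy)=\exp\{\theta_iy-b(\theta_i)\}F(dy),\qquad b(t)=\log\int e^{ty}F(dy),
$$
such that
$$
\int y\,G_i(dy)=\mu_i=\mu(\eta_i),\qquad |\mu_i|\le A,\qquad|\theta_i|\le A. \tag{1}
$$
The measure $F$ may be discrete, continuous or singular, and its support may be unbounded. The bound $A$ enters the results only through $L$, so a choice such as $A=n^{10}$ costs only a constant.

For $\tau\ge0$ define
$$
\ell_\tau(G)=\sum_{i=1}^n\log\max\big(G_i\{Y_i\},\tau\big),\qquad 
\operatorname{pen}(G)=\kappa K_mL^2+J(m,\eta).
$$
Here $J\ge0$ is any deterministic roughness penalty, possibly zero. With a single space, the first term of the penalty is constant and can be dropped. The estimator $\hat G$ is any measurable choice of fit with
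$$
\ell_\tau(\hat G)-\operatorname{pen}(\hat G)\ \ge\ \sup_G\{\ell_\tau(G)-\operatorname{pen}(G)\}-1. \tag{2}
$$

For $\tau=0$, $\ell_\tau$ is the log-likelihood of Huang and Zhang (2016). The choice $\tau=n^{-5}$ limits the influence of any one observation. We do not require $F$ to be supported on the sample. The optimization is nevertheless finite-dimensional: by Carathéodory's theorem, the part of $F$ off the sample can be replaced by at most $2n$ atoms without changing the integrals of $e^{\theta_iy}$ and $ye^{\theta_iy}$.

## 3. Finite-sample theory

Write $\|P-Q\|=\sup_t|P(-\infty,t]-Q(-\infty,t]|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The loss of a fit is $D(G)/n$, where
$$
D(G)=\sum_{i=1}^n\|G_i-Q_i\|^2 .
$$
This loss governs predictive inference, since the true and fitted probabilities of any interval at the $i$th design point differ by at most $2\|G_i-Q_i\|$.

The cost of the unknown family is measured by
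$$
R=R(Q)=\int\max_i dQ_i ,
$$
the Shtarkov (1987) sum of the true laws. It equals $1$ when they coincide and $n$ when they are mutually singular.

**Theorem 1 (Risk of the global maximizer).** *There are absolute constants $\kappa_0$ and $C$ such that the following hold in the setting of Section 2, for every $\kappa\ge\kappa_0$.*

*(a) If $\tau=n^{-5}$, then for arbitrary $Q_1,\dots,Q_n$,*
$$
E\,D(\hat G)\le C\inf_G\Big\{L^5\sum_{i=1}^nH^2(Q_i,G_i)+\operatorname{pen}(G)\Big\}+CRL^{10},
$$
*where the infimum is over all fits.*

*(b) If $\tau=0$ and some fit $G$ has $G_i=Q_i$ for all $i$, then*
$$
E\,D(\hat G)\le C\operatorname{pen}(G)+CRL^{10}.
$$

For one correctly specified space of dimension $K$ and $J=0$, both estimators therefore satisfy
$$
\frac1nE\,D(\hat G)\le C\,\frac{KL^2+RL^{10}}n. \tag{3}
$$
Both $K$ and $R$ are needed in this bound.

**Theorem 2 (Minimax lower bound).** *Take $X_i=i/n$, the identity link, and the space of linear splines with $K$ equally spaced knots in $[0,1]$, endpoints included. Let $2\le K\le n/8$, $5\le\rho\le n$ and $A\ge n^2$. Let $\mathcal Q$ be the set of fits $Q$ with $R(Q)\le\rho$. There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$,*
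$$
\inf_{\tilde G}\ \sup_{Q\in\mathcal Q}\ \frac1nE\,D(\tilde G)\ge c\,\frac{K+\rho}n ,
$$
*where the infimum is over all estimators of the $n$ laws.*

When $A$ is polynomial in $n$, the minimax risk over $\mathcal Q$ is thus $(K+\rho)/n$ up to logarithms, and one estimator attains it for all $\rho$. If the family is known, Theorem 1 of Baraud and Chen (2020) gives average squared Hellinger risk, and hence risk in our loss, at most $CK(\log n)/n$, whatever the value of $R$. The price of not knowing the family is therefore additive. It is at most logarithmic when $R\le K$, and it can dominate when the signal is strong.

The freedom to place mass off the sample cannot be removed from Theorem 1.

**Proposition 1 (Failure of the empirical support).** *Let $n$ be odd and large. Let half of $X_1,\dots,X_{n-1}$ equal $0$ and half equal $1$, and let $X_n=2$. Let $Y_i\sim N(\beta X_i,1)$ with $\beta=3\sqrt{\log n}$, so that $R\le3$. Any estimator whose fitted laws are supported on the observed responses, and whose fitted means lie on a straight line, has $E\,D/n\ge c/\log n$.*

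In this example (3), with $K=2$ and $A=n$, gives $C(\log n)^{10}/n$. The failure is a form of the convex hull problem of empirical likelihood, for which Chen et al. (2008) also add artificial support.

The proofs are in the Appendix. The proof of Theorem 1 has three parts.

1. We compare the likelihood of a fit with the conditional likelihood of the labels $i$ given the responses, as in biased sampling models (Vardi, 1985). The family then enters only through $b$.
2. We cut the fitted family into pieces of unit Bhattacharyya distance. On each piece, analyticity allows $b$ to be described with $O(L^3)$ bits, in the manner of Kolmogorov and Tikhomirov (1959).
3. We show that having many more than $R$ pieces does not pay. Superfluous pieces with many observations incur a large loss. Pieces with few observations gain likelihood only along increasing subsequences of the responses, which we bound by a first-moment count as in Hammersley (1972).

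The third part explains why the family needs no penalty. Polyanskiy and Wu (2020) call a related property of mixture likelihoods self-regularization.

## 4. Examples

Suppose in this section that $X_i\in[0,1]^d$ and that the true means are $\mu_i^*=\mu(\sum_jf_j(X_{ij}))$. The dimension $d$ and the functions $f_j$ are fixed, each $f_j$ is Hölder of order $s>0$, and $\mu(\cdot)$ is continuously differentiable on $\mathbb R$. We use additive splines of a fixed degree at least $s$, with $m=1,2,\dots$ equally spaced interior knots, and let $K_m$ be the number of coefficients. Take $\tau=n^{-5}$, $A=n^3$, $\kappa=\kappa_0$ and $J=0$. The design is arbitrary.

### 4.1. Classical response families

If the $Q_i$ lie in the interior of a family with variance function $V$, then
$$
R\le1+\frac12\int_{\mu^*_{\min}}^{\mu^*_{\max}}\frac{du}{\sqrt{V(u)}}. \tag{4}
$$

| Family | Bound on $R$ |
|---|---|
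| Normal with variance $\sigma^2$ | $1+(\mu^*_{\max}-\mu^*_{\min})/(2\sigma)$ |
| Poisson or negative binomial | $1+\sqrt{\mu^*_{\max}}$ |
| Gamma with dispersion $\phi$ | $1+\log(\mu^*_{\max}/\mu^*_{\min})/(2\sqrt\phi)$ |

**Corollary 1.** *Suppose that the $Q_i$ belong to a fixed natural exponential family, and that the mean function maps $[0,1]^d$ into the interior of its mean space. Then*
$$
E\,D(\hat G)/n=O\big(n^{-2s/(2s+1)}\log^5n\big).
$$
*If $\tilde\mu_i$ is the mean under $\hat G_i$ of the response clipped at $\pm\log^2n$, then*
$$
\frac1n\sum_iE(\tilde\mu_i-\mu_i^*)^2=O\big(n^{-2s/(2s+1)}\log^9n\big).
$$

Up to logarithms, this is the one-dimensional rate of Stone (1986). It is obtained here with an unknown, possibly unbounded family and with only an upper bound on $s$.

### 4.2. Arbitrary variance functions

Huang and Zhang (2016) attribute the behaviour of their method outside the model to the flexibility of exponential families described by Hiejima (1997). Theorem 1 makes this quantitative in small noise.

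**Corollary 2.** *Let $Q_i=N(\mu_i^*,\sigma^2v(\mu_i^*))$, where $v$ is a fixed positive Lipschitz function on the range of the mean function. Then, uniformly over $1/n\le\sigma\le1$,*
$$
\frac1nE\,D(\hat G)=O\Big[\Big\{\sigma^2+\frac1{n\sigma}+n^{-2s/(2s+1)}\sigma^{-2/(2s+1)}\Big\}\log^{10}n\Big].
$$

The bound tends to zero if $\sigma=n^{-\alpha}$ with $0<\alpha<\min(1,s)$. The heteroscedastic laws are then recovered with no second level of smoothing.

## 5. Discussion

For estimating conditional distributions under (1), the class of all exponential families behaves like $R$ extra parameters, up to logarithms.

The result has several limits. The powers of the logarithm have not been optimized, and we do not know whether the bounds in (1) can be removed. The loss is evaluated at the design points. No claim is made about the unclipped means $\mu(\hat\eta_i)$, because a remote atom can move a mean while barely changing a distribution function (Bahadur and Savage, 1956). Finally, (2) is not a concave problem, and we give no algorithm that is guaranteed to solve it.

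## Appendix

In A.1–A.6, $c$ and $C$ are positive absolute constants. We assume that $n$ exceeds an absolute constant, since otherwise Theorem 1 follows from $D\le n$. Throughout, $\tau=n^{-5}$. We write $Uf=\int f\,dU$, apply $H$ and $\|\cdot\|$ to finite measures, and call an index $i$ a *row*.

### A.1. Reduction to a matrix

Let $\nu=\sum_iQ_i$ and $p_i=dQ_i/d\nu$, chosen so that $\sum_ip_i\equiv1$. Put
$$
p_{ij}=p_i(Y_j),\qquad P_i=\sum_jp_{ij}\delta_{Y_j},\qquad\Delta_i=\|P_i-Q_i\|,\qquad\Delta=\sum_i\Delta_i^2 .
$$
Then $EP_i=Q_i$ and $p_{ii}>0$ almost surely. Symmetrization, followed by Doob's inequality along the ordered responses, gives $E\Delta_i^2\le16E\sum_jp_{ij}^2$. Hence
$$
E\Delta\le16\int\sum_ip_i^2\,d\nu\le16R. \tag{5}
$$

Let $n_j$ be the number of responses equal to $Y_j$. The matrix of a fit is $g_{ij}=G_i\{Y_j\}/n_j$, and its row sums are at most one. Let $g^S$ be this matrix with the rows in $S$ set to zero. For a nonnegative matrix $a$, define
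$$
h^2(a)=\sum_{i,j}(\sqrt{a_{ij}}-\sqrt{p_{ij}})^2,\qquad
\Lambda(a)=\sum_i\log\frac{\max(a_{ii},\tau/n_i)}{p_{ii}} .
$$
The difference $\ell_\tau(G)-\Lambda(g)$ does not depend on $G$.

For every $S$,
$$
D(G)+|S|\le C\{h^2(g^S)+\Delta\}. \tag{6}
$$
To see this, let $h_i^2$ be the contribution of row $i$ to $h^2(g^S)$. Rows with $h_i+\Delta_i\ge1$ need no argument. For any other row, $P_i(\mathbb R)\le2$, and Cauchy–Schwarz shows that $a_i=\sum_jg^S_{ij}\delta_{Y_j}$ satisfies $\|a_i-Q_i\|\le3h_i+\Delta_i$. If $i\in S$, this says that $1\le3h_i+\Delta_i$. In all cases $a_i\le G_i$, so $\|G_i-Q_i\|\le2(3h_i+\Delta_i)$.

We use the following union bound, in the style of Barron and Cover (1991).

**(U)** If $Z_k\ge0$, $EZ_k\le1$ and $\sum_ke^{-\gamma_k}\le1$, then $W=\log(1+\sum_ke^{-\gamma_k}Z_k)$ satisfies $W\ge0$, $EW\le1$ and $\log Z_k\le\gamma_k+W$ for all $k$.

### A.2. Pieces of a fitted family

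Given a fit, tilt $F$ so that $\min_i\theta_i=0$. If $F$ is a point mass, take all $\theta_i=0$. Put $\Theta=[0,\max_i\theta_i]\subset[0,2A]$. Jensen's inequality gives $b(t)\ge b(\theta_i)+(t-\theta_i)\mu_i$. Applying this at the two ends shows that the convex function $b$ is $A$-Lipschitz on $\Theta$, with $b(0)=0$.

Order the rows by $\eta_i$, in reverse if the link is decreasing, with ties broken by index. The $\theta_i$ are nondecreasing in this order. For $t\le t'$ in $\Theta$, let
$$
B(t,t')=\frac{b(t)+b(t')}2-b\Big(\frac{t+t'}2\Big)=\frac12\int_t^{t'}\min(u-t,t'-u)\,b''(u)\,du .
$$
The Hellinger affinity of the two tilts is $e^{-B(t,t')}$. The function $B$ is $A$-Lipschitz in each argument, monotone under inclusion and superadditive over adjacent intervals.

Cut $\Theta$ from left to right into finitely many *pieces*, each with $B=1$ except the last, which has $B\le1$. Assign each row to the first piece containing $\theta_i$. We use two facts.

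**(P1)** On an interval $[t,t']$, the chord of $b$ exceeds $b$ by at most $2B(t,t')$. Indeed, a nonnegative concave function is at most twice its value at the midpoint.

**(P2)** If the pieces of rows $i$ and $k$ have indices differing by more than an integer $d\ge1$, then $\int\min(dG_i,dG_k)\le e^{-d}$. Indeed, $d$ complete pieces lie between them.

**Lemma 1.** *At most $6R$ pieces contain a row with $\|G_i-Q_i\|\le1/8$.*

*Proof.* Choose such a row from the first, third, fifth, … of these pieces, and relabel the chosen rows $1,\dots,r$. The densities of $G_k$ and $G_{k+1}$ cross at $y_k=\{b(\theta_{k+1})-b(\theta_k)\}/(\theta_{k+1}-\theta_k)$, which is nondecreasing in $k$. Put $I_k=(y_{k-1},y_k]$, with $y_0=-\infty$ and $y_r=\infty$. By (P2),
$$
\sum_kG_k(I_k^c)=\sum_{k<r}\int\min(dG_k,dG_{k+1})\le r/e .
$$
The $I_k$ are disjoint, so $R\ge\sum_kQ_k(I_k)\ge r(1-1/e-1/4)\ge r/3$. ∎

Let $T\ge1$ be an integer, to be chosen later. Call a piece *large* if it has more than $T$ rows. From now on, $N$ is the number of large pieces and $S$ is the set of rows in the other pieces. At most $64D(G)$ rows have error above $1/8$, so Lemma 1 gives
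$$
N\le6R+64D(G)/T,\qquad|S|\le6TR+64D(G). \tag{7}
$$

**Lemma 2.** *Consider all fits with given $m$ and $N$.*

*(i) The order of the rows and the set $S$ together take at most $\exp\{C(K_m+N)L\}$ values.*

*(ii) There is a deterministic list of at most $\exp\{C(K_mL+NL^3)\}$ tuples $(\varphi_1,\dots,\varphi_n)$ of functions with the following property. For each fit, some tuple has $\varphi_i\equiv0$ for $i\in S$, while for $i\notin S$ it has $\varphi_i>0$ and $\int|\varphi_i\,dF-dG_i|\le Cn^{-7}$.*

*Proof.* Put $\epsilon=A^{-15}$ and $\bar\mu_i=\epsilon\lfloor\mu_i/\epsilon\rfloor$. Since the link is monotone, the order of the rows and the vector $\bar\mu$ are determined by the signs of at most $A^C$ fixed affine functions of $\eta$. On a space of dimension $K$, any $r$ affine functions have at most $(2r+1)^K$ sign vectors. This gives $e^{CK_mL}$ possibilities. Recording the first and last rank in each large piece contributes a factor $n^{2N}$. This proves (i).

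For a large piece, round its endpoints down to points $u\le v$ of $\epsilon\mathbb Z$. Then $[u,v]\subset\Theta$ and $B(u,v)\le2$. Let $\lambda$ be the affine function interpolating the values $b(u),b(v)$ rounded to $\epsilon\mathbb Z$, taken constant if $u=v$. By (P1), $-5\le b-\lambda\le1$ on $[u,v]$. The function
$$
\Psi(z)=e^{-\lambda(z)}\int e^{zy}F(dy)
$$
is analytic on $u<\operatorname{Re}z<v$. It satisfies $|\Psi(z)|\le\Psi(\operatorname{Re}z)\le e$ there, and $\Psi\ge e^{-5}$ on $[u,v]$.

Let $x\in(u,v)$ be at distance $r$ from $\{u,v\}$. By Cauchy's estimate, the Taylor coefficients of $\Psi$ in the variable $(z-x)/r$ are at most $e$ in modulus. Keeping $CL$ of them and rounding to $\epsilon\mathbb Z$ approximates $\Psi$ within $C\epsilon$ on $[x-r/2,x+r/2]$. The intervals with centres $u+2^{-k}(v-u)$ and $v-2^{-k}(v-u)$, $1\le k\le CL$, cover all grid points strictly between $u$ and $v$.

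Thus $CL^2$ numbers, each with at most $A^C$ values, determine $u$, $v$ and a function $\bar b$ with $|\bar b-b|\le C\epsilon$ on $[u,v]\cap\epsilon\mathbb Z$. This gives $e^{CL^3}$ possibilities for each large piece.

For a row $i$ of the piece, let $\bar\theta_i$ be the smallest maximizer of $t\bar\mu_i-\bar b(t)$ on this grid, and set $\varphi_i(y)=\exp\{\bar\theta_iy-\bar b(\bar\theta_i)\}$. Comparison with the grid point $\epsilon\lfloor\theta_i/\epsilon\rfloor$ gives
$$
\{\theta_i\mu_i-b(\theta_i)\}-\{\bar\theta_i\mu_i-b(\bar\theta_i)\}\le CA\epsilon=CA^{-14}.
$$
The left side is the Kullback–Leibler divergence from $G_i$ to the tilt of $F$ by $\bar\theta_i$. Pinsker's inequality and $|\bar b-b|\le C\epsilon$ complete the proof. ∎

### A.3. Uniform bounds on the likelihood

**Lemma 3.** *There is $W\ge0$ with $EW\le1$ such that, almost surely, every fit satisfies*
$$
-CL\{h^2(g^S)+\Gamma\}-\Big(n-\sum_{i,j}g^S_{ij}\Big)\ \le\ \Lambda(g^S)\ \le\ -c\,h^2(g^S)+C\Gamma ,
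$$
*where $\Gamma=K_mL+NL^3+W$.*

*Proof.* Call deterministic functions $k_i\ge0$ with $\sum_ik_i\equiv1$ a *kernel*. By independence and the arithmetic–geometric mean inequality,
$$
E\prod_i\frac{k_i(Y_i)}{p_{ii}}\le\prod_i\int k_i\,d\nu\le1 .
$$
Below we attach two kernels to each tuple of Lemma 2. By (U) and $\sum_mn^{-K_m}\le1$, all these kernels satisfy
$$
\sum_i\log\{k_i(Y_i)/p_{ii}\}\le C\Gamma. \tag{8}
$$

Replace $g^S$ by $a_{ij}=\varphi_i(Y_j)F\{Y_j\}/n_j$. Each row changes by at most $Cn^{-7}$ in $\ell^1$, and $\tau/n_i\ge n^{-6}$. Hence $\Lambda$, $h$ and the total mass change by at most $C$, and it suffices to treat $a$.

Write $a_{ij}=c_jq_i(Y_j)$, where $c_j$ is the column sum and $q_i=\varphi_i/\sum_k\varphi_k$. If all the $\varphi_k$ vanish, take $q_i=1/n$. We identify $q$ with the matrix $q_i(Y_j)$. Then $\sum_jc_j\le n+1$. With $\gamma^2=\sum_j(\sqrt{c_j}-1)^2$, the triangle inequality gives
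$$
\gamma\le h(a),\qquad|h(a)-h(q)|\le\gamma .
$$
If $q'=\max(q,t)$ with $t\le n^{-2}$, then $1\le\sum_iq_i'\le1+1/n$ and $|h(q')-h(q)|\le1$. Write $\chi(y)=\sum_i\{\sqrt{q'_i(y)}-\sqrt{p_i(y)}\}^2$, so that $\sum_j\chi(Y_j)=h^2(q')$.

*Upper bound.* Take $t=n^{-2}$ and $c_j'=\max(c_j,1/n)$. Then $\max(a_{ii},\tau/n_i)\le c_i'q'_i(Y_i)$. The inequality $\log x\le x-1-(\sqrt x-1)^2$ gives
$$
\sum_j\log c_j'\le3-\gamma^2/2 .
$$
Use the kernel $k_i=\sqrt{q_i'p_i}/Z$, whose normalizer satisfies $Z\le1+1/(2n)-\chi/2$. By (8),
$$
\sum_i\log\{q_i'(Y_i)/p_{ii}\}\le C\Gamma-h^2(q').
$$
Add the last two displays and use $h^2(a)\le3\{\gamma^2+h^2(q')+1\}$.

*Lower bound.* Take $t=n^{-8}$ and $c_j'=\max(c_j,n^{-6})$. Now $\max(a_{ii},\tau/n_i)\ge c_i'q_i'(Y_i)$. For $x\ge n^{-8}$,
$$
x-1-\log x\le CL(\sqrt x-1)^2,\qquad\log^2x\le CL^2(\sqrt x-1)^2. \tag{9}
$$
The first inequality gives $\sum_j\log c_j'\ge\sum_jc_j-n-CL(\gamma^2+1)$.

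Put $\lambda=1/(8L)$, and $x_i=q_i'/p_i$ where $p_i>0$. Use the kernel $k_i=p_ix_i^{-\lambda}/Z$, set to zero where $p_i=0$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$
Z\le1-\lambda\sum_ip_i\log x_i+\lambda^2\sum_ip_i\log^2x_i\le1+C\chi .
$$
The last step uses (9) and $\sum_{p_i>0}(p_i-q_i')\le\sum_{p_i=0}q_i'\le\chi$. By (8),
$$
\lambda\sum_i\log\{p_{ii}/q_i'(Y_i)\}\le C\Gamma+Ch^2(q').
$$
Since $h(q')\le2h(a)+1$, the lower bound follows. ∎

**Lemma 4.** *There is $W'\ge0$ with $EW'\le1$ such that, almost surely, every fit satisfies*
$$
0\le\Lambda(g)-\Lambda(g^S)\le CL\big\{TL\sqrt{R|S|}+(K_m+N)L+W'\big\}.
$$

*Proof.* Call $i\in S$ a *hit* if $G_i\{Y_i\}>\tau$. Only hits contribute to the difference, each by at most $5L$. It remains to count them.

Let $d=\lceil5\log n\rceil$. Suppose that $i$ and $k$ are hits, with $\theta_i<\theta_k$, whose piece indices differ by more than $d$. We claim that $Y_i<Y_k$. Otherwise, either $Y_i$ is at or above the crossing point of the two densities, or $Y_k$ is below it. The overlap $\int\min(dG_i,dG_k)$ is at least $G_i\{Y_i\}$ in the first case and at least $G_k\{Y_k\}$ in the second. Both contradict (P2).

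Colour each hit by its piece index modulo $d+1$ and by its position within its piece. There are $k_0=(d+1)T$ colours. Within each colour, the responses increase strictly along the order of the rows.

Now fix a deterministic order and a deterministic set $S$. Let $Z_r$ be the number of ways to choose $r$ rows of $S$ and give them $k_0$ possible colours so that this monotonicity holds. Every $Q_i$ is bounded by one measure of mass $R$. Hence $l$ given responses increase strictly in a prescribed order with probability at most $R^l/l!$. A multinomial coefficient with $k_0$ classes is at most $k_0^r$, so
$$
EZ_r\le\binom{|S|}rk_0^r\frac{(k_0R)^r}{r!}\le\frac{(k_0^2R|S|)^r}{(r!)^2}.
$$
Since $\sum_rx^{2r}/(r!)^2\le e^{2x}$ for $x\ge0$, we obtain $E\sum_re^rZ_r\le\exp(4k_0\sqrt{R|S|})$.

Apply (U) over the possibilities in Lemma 2(i). A fit with $r$ hits has $Z_r\ge1$, so
$$
r\le4k_0\sqrt{R|S|}+C(K_m+N)L+W'. \qquad∎
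$$

The constants so far do not depend on $T$. Lemmas 3 and 4, together with (6), give
$$
\Lambda(g)\le-c\{D(G)+|S|\}+C\big\{K_mL^2+NL^3+TL^2\sqrt{R|S|}+\Delta+W+LW'\big\}.
$$
Choose $T=\lceil C_0L^3\rceil$, with $C_0\ge1$ so large that (7) gives $CNL^3\le6CRL^3+cD(G)/2$. Also $CTL^2\sqrt{R|S|}\le c|S|+C'RL^{10}$. Therefore, simultaneously for all fits,
$$
\Lambda(g)\le-cD(G)+\kappa_0K_mL^2+C\{RL^{10}+\Delta+W+LW'\}. \tag{10}
$$
This defines the absolute constant $\kappa_0$.

In the other direction, note that
$$
\sum_iH^2(G_i,P_i)=h^2(g)+n-\sum_{i,j}g_{ij},\qquad h^2(g^S)\le h^2(g)+2|S|+\Delta ,
$$
and that passing from $g$ to $g^S$ removes mass at most $|S|$. Combine $\Lambda(g)\ge\Lambda(g^S)$ with Lemma 3, with (7), and with (6) for the empty set. For all fits, this yields
$$
\Lambda(g)\ge-CL\Big\{\sum_iH^2(G_i,P_i)+K_mL+RL^3+\Delta+W\Big\}. \tag{11}
$$

### A.4. A competitor with the prescribed means

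A fit with continuous $F$ has zero likelihood. We need a fit that has atoms at the data and still satisfies all the mean constraints exactly.

**Lemma 5.** *Fix a deterministic fit $G$ and put $\mathcal H=\sum_iH^2(Q_i,G_i)$. There are an event $\mathcal E$ of probability at least $1-2/n$ and a data-dependent fit $G^*$, with the same $m$ and $\eta$, such that*
$$
E\Big[1_{\mathcal E}\sum_iH^2(G_i^*,P_i)\Big]\le CL^4(R+\mathcal H).
$$
*If $G_i=Q_i$ for all $i$, then also $E[1_{\mathcal E}\{\ell_\tau(G^*)-\ell_0(G^*)\}]\le CL^4R$.*

*Proof. Step 1: construction.* In this proof, let $f_i(y)=e^{\theta_iy-b(\theta_i)}$, $f=\sum_if_i$ and $w_i=f_i/f$. Define
$$
F^*=\frac Fn+\frac1f\Big(\sum_j\delta_{Y_j}+\frac{\delta_{z_-}+\delta_{z_+}}n\Big),\qquad
U_i=\sum_jw_i(Y_j)\delta_{Y_j},\qquad V_i=f_iF^* .
$$
Then $V_i\ge U_i+G_i/n$, and $V_i-U_i$ has mass at most $3/n$.

Suppose first that the $\theta_i$ are not all equal, and take $z_\pm=\pm z$. For a row with largest $\theta_i$, as $z\to\infty$ we have $\lim w_i(z)\ge1/n$ and $zw_i(-z)\to0$. The mean of the tilt of $F^*$ at the upper end of $\Theta$ therefore tends to $+\infty$. Similarly, the mean at the lower end tends to $-\infty$. The mean is continuous on $\Theta$ by dominated convergence. So for large $z$ there are $\theta_i^*\in\Theta$ whose tilts $G_i^*$ have means $\mu_i$.

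If the $\theta_i$ are all equal, choose $z_\pm$ to give the common mean directly, and let $\theta^*_i=\theta_i$. In both cases, normalizing $F^*$ and undoing the shift of $\Theta$ gives a fit that satisfies (1).

*Step 2: the weights are small.* Put $\omega_i=\sup_yw_i(y)$. Since $G_i=w_i\sum_kG_k$, we have $\omega_i\ge1/n$.

By (P1), for rows $k$ in one piece and fixed $y$, $\log f_k(y)$ is an affine function of $\theta_k$ plus a term in $[0,2]$. Hence $f_k(y)\ge e^{-2}f_i(y)$ for all rows $k$ of that piece on at least one side of $i$. If $i$ has rank $l$ among the $n'$ rows of its piece, it follows that $\omega_i\le e^2/\min(l,n'+1-l)$.

Lemma 1 with $Q=G$ shows that at most $6R(G)$ pieces contain rows. Also $dG_i\le2\,dQ_i+2(\sqrt{dG_i}-\sqrt{dQ_i})^2$, so $R(G)\le2R+2\mathcal H$. Thus $\sum_i\omega_i\le CL(R+\mathcal H)$.

Let $\bar U_i=EU_i=w_i\nu$. Subadditivity of $H^2$ and the triangle inequality give
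$$
\sum_iH^2(\bar U_i,G_i)=H^2\Big(\nu,\sum_kG_k\Big)\le\mathcal H,\qquad
E\sum_iH^2(U_i,P_i)=\sum_iH^2(\bar U_i,Q_i)\le4\mathcal H. \tag{12}
$$
The deterministic numbers $\xi_i=L^2\omega_i+H^2(\bar U_i,G_i)$ therefore satisfy
$$
\sum_i\xi_i\le CL^3(R+\mathcal H). \tag{13}
$$

*Step 3: monotone functions.* Let $\mathcal E$ be the event that $p_{ii}\ge n^{-3}$ for all $i$, and that
$$
|U_i(I)-\bar U_i(I)|\le C\big\{\sqrt{\omega_iL\bar U_i(I)}+\omega_iL\big\}
$$
for all $i$ and all half-lines $I$, including $\mathbb R$.

The first requirement fails with probability at most $\sum_i\int p_i1\{p_i<n^{-3}\}\,d\nu\le1/n$. For the second, $U_i(I)$ is a sum of independent terms in $[0,\omega_i]$, with variance at most $\omega_i\bar U_i(I)$. For each $i$ there are $O(n^2)$ half-lines that bracket all others to within $\bar U_i$-mass $1/n\le\omega_i$. Bernstein's inequality for these gives failure probability at most $1/n$.

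Put $M=2+2\log(2n^3)$, and let $u$ be monotone with $|u|\le M$. On $\mathcal E$, integration over level sets gives
$$
|(U_i-\bar U_i)u|\le C\sqrt{\omega_iL}\int_0^M\sqrt{\bar U_i(|u|>t)}\,dt+CM\omega_iL .
$$
Split the integral at $1/n$ and apply Cauchy–Schwarz to the upper part. It is at most $n^{-1/2}+C\sqrt{L\,\bar U_iu^2}$. With $H_i=H(\bar U_i,G_i)$, we also have
$$
\sqrt{\bar U_iu^2}\le\sqrt{G_iu^2}+MH_i,\qquad
|(\bar U_i-G_i)u|\le H_i\big(\sqrt{\bar U_iu^2}+\sqrt{G_iu^2}\big).
$$
Therefore, on $\mathcal E$, simultaneously for all such $u$,
$$
|(U_i-G_i)u|\le C\big\{\sqrt{\xi_i\,G_iu^2}+M\xi_i\big\}. \tag{14}
$$

*Step 4: the cost of matching a mean.* Fix $i$ and work on $\mathcal E$. Put
$$
\zeta_i=\theta_i^*-\theta_i,\qquad\psi(y)=e^{\zeta_i(y-\mu_i)},\qquad v=V_i(\mathbb R),\qquad x=V_i\psi .
$$
Then $G_i^*=\psi V_i/x$. Since $G_i^*$ has mean $\mu_i$, its Kullback–Leibler divergence to $V_i/v$ is $\log(v/x)$. Hence $x\le v\le2n$, and $G_i\psi\le nx\le2n^2$. Moreover $H^2(G_i^*,V_i/v)\le\min\{2,\log(v/x)\}\le4(v-x)/v$, which gives
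$$
H(G_i^*,V_i)\le2\sqrt{v-x}+|\sqrt v-1|. \tag{15}
$$

Let $u=\min(\psi,M)-1$, $\alpha=G_i(\psi>M)$ and
$$
\mathcal I=\int_{\psi\le M}(\psi-1-\log\psi)\,dG_i+\alpha M/2 .
$$
Since $z-1-\log z\ge(z-1)^2/\{2\max(1,z)\}$, we have $G_iu^2\le2M\mathcal I$. By Jensen's inequality,
$$
\int_{\psi>M}\log\psi\,dG_i\le\alpha\log(2n^2/\alpha)\le\alpha\log(2n^3)+1/n .
$$
Together with $G_i\log\psi=0$ and $M-1-\log(2n^3)=M/2$, this gives $G_iu\ge\mathcal I-1/n$. By (14),
$$
v-x\le-V_iu\le-U_iu+3/n\le-\mathcal I+C\sqrt{M\xi_i\mathcal I}+CM\xi_i .
$$
It follows that
$$
v-x+\mathcal I/2\le CL\xi_i. \tag{16}
$$
Finally, $|\sqrt v-1|\le H(V_i,P_i)+\Delta_i$ and $H(V_i,P_i)\le H(U_i,P_i)+\sqrt{3/n}$. With (15), this yields
$$
H^2(G_i^*,P_i)\le C\{L\xi_i+H^2(U_i,P_i)+\Delta_i^2\}.
$$
The first assertion now follows from (5), (12) and (13).

*Step 5: removing the floor.* If $G_i=Q_i$ for all $i$, then $w_i=p_i$ almost everywhere. On $\mathcal E$,
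$$
G_i^*\{Y_i\}\ge\psi(Y_i)/(2n^4)\ge e\tau\psi(Y_i).
$$
The $i$th term of $\ell_\tau(G^*)-\ell_0(G^*)$ is therefore at most $r_i(\zeta_i,Y_i)$, where $r_i(\zeta,y)=\{-1-\zeta(y-\mu_i)\}_+$.

By (16), $G_ir_i(\zeta_i,\cdot)\le\mathcal I\le CL\xi_i$. So $\zeta_i$ belongs to the set of $\zeta\in[-2A,2A]$ with $G_ir_i(\zeta,\cdot)\le CL\xi_i$. Since $r_i$ is convex in $\zeta$ and $G_i$ has a finite mean, this set is a deterministic compact interval $[\zeta^-,\zeta^+]$. Convexity also gives
$$
r_i(\zeta_i,Y_i)\le r_i(\zeta^-,Y_i)+r_i(\zeta^+,Y_i).
$$
The right side has expectation at most $2CL\xi_i$. Sum over $i$ and use (13). ∎

### A.5. Proof of Theorem 1

Fix a fit $G$, and take $G^*$ and $\mathcal E$ from Lemma 5. Then $\operatorname{pen}(G^*)=\operatorname{pen}(G)$. In case (a), (2) gives
$$
\Lambda(\hat g)-\operatorname{pen}(\hat G)\ge\Lambda(g^*)-\operatorname{pen}(G)-1. \tag{17}
$$
Apply (10) on the left, using $\kappa\ge\kappa_0$, and (11) on the right. We obtain
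$$
cD(\hat G)\le C\Big\{\operatorname{pen}(G)+RL^{10}+L\sum_iH^2(G_i^*,P_i)+L(\Delta+W+W')\Big\}.
$$
Take expectations on $\mathcal E$, using Lemma 5 and (5). The complement of $\mathcal E$ contributes at most $2$, because $D\le n$. Taking the infimum over $G$ proves (a).

In case (b), $\ell_\tau(\hat G)\ge\ell_0(\hat G)$. So (17) holds after subtracting $\ell_\tau(G^*)-\ell_0(G^*)$ from its right side. The second assertion of Lemma 5 bounds this additional term. ∎

### A.6. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose that the laws are indexed by binary variables $\omega_k$, each affecting only its own block of rows. Suppose that $r$ of the blocks satisfy
$$
\sum_iH^2(Q_i^0,Q_i^1)\le1,\qquad\sum_i\|Q_i^0-Q_i^1\|^2\ge c ,
$$
where the sums run over the block and the superscript is the value of $\omega_k$. Then every estimator has maximal $E\,D$ at least $c'r$.

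*The term $K$.* Take Bernoulli responses with means $1/2+\epsilon\sum_k\omega_k\phi_k(X_i)$, where the $\phi_k$ are alternate hat functions of the spline basis. No two of them are nonzero at the same point, and each $\sum_i\phi_k(X_i)^2$ is of order $n/K$. The conditions hold with $\epsilon$ a small multiple of $\sqrt{K/n}$. Since $R\le2$, this gives the lower bound $cK$.

*The term $\rho$.* Let $\pi_{a,u}$ be the law on $\{0,1,2\}$ proportional to $(1,e^{a+t},e^{2t})$, with $t$ chosen to give mean $u\in(0,2)$. At fixed $u$, the score for $a$ is the residual of $1\{y=1\}$ after regression on $(1,y)$. The Fisher information therefore equals $\partial_a\pi_{a,u}\{1\}$ and lies in $(0,1/4]$. By compactness it is bounded below for $a\in[0,1]$ and $u\in[1/2,3/2]$. Hence, for $a\in[0,1]$,
$$
H(\pi_{0,u},\pi_{a,u})\le a/4\ \text{ for all }u,\qquad
\|\pi_{0,u}-\pi_{a,u}\|\ge ca\ \text{ for }u\in[1/2,3/2].
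$$

Put $r=\lfloor(\rho-1)/2\rfloor$, $l=\lceil n/r\rceil$, $a=l^{-1/2}$ and $\mu_i=(2i-1)/l$. These means are linear in $X_i$. Block $k$, for $0\le k<r$, consists of the rows with $\mu_i\in(2k,2k+2)$. Give such a row the law $\pi_{a\omega_k,\,\mu_i-2k}$, shifted by $2k$. At least $r/4$ blocks have $l$ rows, and in each of them a fixed fraction of the rows have $\mu_i-2k\in[1/2,3/2]$. Assouad's lemma gives the lower bound $c\rho$ for these laws.

It remains to place them, up to negligible error, in a single exponential family. Let
$$
F\{y\}\propto\exp\Big[a\sum_k\omega_k1\{y=2k+1\}-n\sum_{k=1}^{r-1}(y-2k)_+\Big],\qquad y=0,\dots,2r .
$$
For $|t|\le2\log n$, the tilt by $kn+t$ is proportional to $(1,e^{a\omega_k+t},e^{2t})$ on $\{2k,2k+1,2k+2\}$, and has mass at most $e^{-n/2}$ elsewhere. Over this range of $t$, the three-point mean has derivative at least $cn^{-2}$ and comes within $Cn^{-2}$ of both ends of the block. Each $\mu_i$ is at least $1/n$ from those ends.

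Thus the tilt with mean exactly $\mu_i$ has $|\theta_i|\le n^2$, and is within $n^{-3}$ in total variation of the law assigned above. These tilts form a fit with $R\le2r+1\le\rho$. The substitution changes $E\,D$ by $O(1/n)$. Taking the larger of the two lower bounds proves the theorem. ∎

*Proof of Proposition 1.* For large $n$, with probability at least $0.1$, we have $Y_n\in[2\beta-2,2\beta-1]$ and all other responses lie in $[-\beta,2\beta-2]$. On this event the fitted mean at $x=2$ is at most $2\beta-1$.

The error $e(x)$ of the fitted line then satisfies $2e(1)-e(0)=e(2)\le-1$. So $|e(x)|\ge1/3$ at $x=0$ or at $x=1$. For $i<n$, integrating the difference of the distribution functions gives $|e(X_i)|\le3\beta\|\hat G_i-Q_i\|+o(1)$. Hence $(n-1)/2$ rows have Kolmogorov error at least $c/\beta$. ∎

### A.7. Proofs for Section 4

Constants may now depend on the fixed quantities of Section 4.

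*Proof of (4).* Let $f_t$ be the density of the tilt by $t$. Then $\max_if_{\theta_i}\le f_{\theta_{\min}}+\int_{\theta_{\min}}^{\theta_{\max}}(\partial_tf_t)_+\,dt$. Also
$$
\int(\partial_tf_t)_+\,dF=\tfrac12\int|y-b'(t)|f_t\,dF\le\tfrac12\sqrt{b''(t)} .
$$
Substitute $u=b'(t)$. ∎

*Proof of Corollary 1.* By (4), $R=O(1)$. Splines with $m$ knots approximate each $f_j$ uniformly within $Cm^{-s}$ (de Boor, 2001). For large $m$, the resulting means stay in a compact subset of the interior of the mean space. With the true family, they therefore give a fit with $H^2(Q_i,G_i)\le Cm^{-2s}$. Apply Theorem 1(a) with $m\asymp n^{1/(2s+1)}$.

The $Q_i$ have uniformly exponential tails, so $|\tilde\mu_i-\mu_i^*|\le2\log^2n\,\|\hat G_i-Q_i\|+O(1/n)$. This gives the second assertion. ∎

*Proof of Corollary 2.* Extend $v$ by constants to $\mathbb R$. Let $\Phi''=1/v$ with $\Phi'(0)=0$, and take $F(dy)\propto\exp\{-\Phi(y)/\sigma^2\}\,dy$. Let $\mu_i$ be the spline approximation to $\mu_i^*$, and let $G_i$ be the tilt of $F$ with mean $\mu_i$.

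The negative log-density of $G_i$ has second derivative at least $c/\sigma^2$. By the criterion of Bakry and Émery (1985), $G_i$ has variance at most $C\sigma^2$, and
$$
\mathrm{KL}(Q_i,G_i)\le C\sigma^2\int\Big(\partial_y\log\frac{dQ_i}{dG_i}\Big)^2dQ_i .
$$
Integration by parts gives $G_i\Phi'=\sigma^2\theta_i$. Since $\Phi''$ is Lipschitz, $|\sigma^2\theta_i-\Phi'(\mu_i)|\le C\sigma^2$. In particular, (1) holds for large $n$.

The derivative in the display equals $\sigma^{-2}\{\Phi'(y)-\sigma^2\theta_i-\Phi''(\mu_i^*)(y-\mu_i^*)\}$. Its modulus is at most $C\sigma^{-2}\{(y-\mu_i^*)^2+\sigma^2+|\mu_i-\mu_i^*|\}$. Consequently,
$$
H^2(Q_i,G_i)\le\mathrm{KL}(Q_i,G_i)\le C(\sigma^2+m^{-2s}/\sigma^2).
$$
The true densities are bounded by $C\sigma^{-1}\exp\{-c\operatorname{dist}(y,I)^2/\sigma^2\}$, where $I$ is the range of the mean function. Hence $R\le C/\sigma$. Apply Theorem 1(a) with $m\asymp(n/\sigma^2)^{1/(2s+1)}$. ∎
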